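# Bayesian Learning in Extensive-Form Games: Stable Self-Confirming Equilibria

Claude

*Autonomous unpublished manuscript*

Myopic Bayesian players repeatedly play a finite extensive-form game and observe the path of play. Each has a full-support prior over the fixed strategies he takes his rivals to use. Suppose that optimization errors must vanish at a prescribed subexponential rate. Then every self-confirming equilibrium in which at least two players move is, for suitable priors, played forever with probability arbitrarily close to one. No faster rate works in all games. We then consider exact optimization, for almost all payoffs in games where nobody moves twice along a path, and give a sufficient condition for an outcome to be sustained. The condition is also necessary if there are two players, three players who move in a fixed order, or simultaneous moves. In almost every bimatrix game, a non-pure equilibrium is a possible limit of exact Bayesian play if and only if each player uses at most half of his actions. *Journal of Economic Literature* Classification Numbers: C72, D83.

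## 1. INTRODUCTION

A self-confirming equilibrium requires beliefs to be right only about what is observed (Fudenberg and Levine, 1993). Fudenberg and Kreps (1995) proved that these equilibria are exactly the stable points of learning from the path of play. If beliefs are asymptotically empirical and behavior is asymptotically myopic, no other profile can be a limit (their Proposition 7.1). Conversely, each self-confirming equilibrium is a limit with positive probability in some such model (their Proposition 7.2).

The players constructed for the converse keep the equilibrium beliefs unchanged until the data stray too far. The leading example of a learner in the same paper is different. He thinks that his rivals repeat a fixed profile, has a full-support prior over that profile, and applies Bayes' rule. Such a player responds to the evidence as it arrives, and it is not clear how he could remain willing to randomize. This paper asks how much of the theorem holds for him.

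Our first result finds the smallest optimization errors under which the equivalence survives. For equilibria in which at least two players move, it holds under every subexponential bound on the errors. Moreover, play can equal the equilibrium at every date, with probability as close to one as desired. Under any faster bound the equivalence fails in matching pennies.

Our second result concerns faster bounds and, in particular, exact optimization. It applies to almost all payoffs in games where no player moves twice along a path. We show that exact Bayesians can randomize forever if their payoff differences are *concealed*, which means that on-path data determine no combination of them. Beliefs about unobserved play can then offset, exactly and at every date, what is learned about observed play. Concealment is also necessary in two-player games, in three-player games with a fixed order of moves, and in simultaneous-move games. In the last class it reduces to counting actions.

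The closest earlier result is Theorem 3 of Esponda and Pouzo (2016), which builds on Fudenberg and Kreps (1993). It makes any weakly identified Berk–Nash equilibrium of a payoff-perturbed game an almost sure limit for Bayesians with suitable full-support priors. It allows misspecification, which we do not, but it relies on vanishing optimization errors and does not determine how small they can be. Fudenberg, Lanzani, and Strack (2021) obtain stability with exact optimization for a single agent at uniformly strict equilibria; see also Frick, Iijima, and Ishii (2023) and Jin (2026). Our treatment of strict incentives, by a likelihood-ratio supermartingale, follows this literature. What is new is the treatment of indifference, whose difficulty for exact optimizers was stressed by Jordan (1993) and Foster and Young (2001).[1]

[1] Kalai and Lehrer (1993) study exact optimizers with priors over repeated-game strategies, and do not require a full-support prior over stationary play. Fudenberg and He (2026) show that a correlated full-support prior with an atom can block learning. Our priors are also of this kind.

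Sections 2 and 3 set up the model, and Section 4 defines concealment. Section 5 states and proves the results, apart from three arguments deferred to appendices. Section 6 discusses their limits.

## 2. PRELIMINARIES

The stage game is a finite $I$-player extensive-form game with perfect recall. Every information set has at least two actions. Nature moves first, with a known and strictly positive distribution, and $\phi(z)$ is the probability of the initial node that precedes terminal node $z$. Player $i$'s payoff at $z$ is $u^i(z)$. A behavior strategy profile $\pi$ induces a distribution $\rho(\pi)$ on terminal nodes, called its *outcome*.

Fix an outcome $\rho$ with support $\bar Z$. Write $\rho(h)$ for the probability that information set $h$ is reached and $\rho(a)$ for the probability that action $a$ is taken. We say that $h$ is *on path* if $\rho(h)>0$. An action at an on-path information set is *used* if $\rho(a)>0$ and *unused* otherwise. Every profile with outcome $\rho$ gives such an action probability $\rho(a)/\rho(h)$.

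We usually consider one player $i$ at a time and omit his index. Let $\Theta$ be the set of his rivals' behavior strategy profiles, and let $\Theta^\circ$ be the completely mixed ones. Let $\Theta_*$ consist of the profiles that agree with $\rho$ at the rivals' on-path information sets, and let $\theta_*$ denote an element of $\Theta_*$. Write $\theta^z$ for the product of the probabilities of the rivals' actions on the path to $z$. Define

$$K(\theta)=\sum_{z\in\bar Z}\rho(z)\log\frac{\theta_*^z}{\theta^z}=\sum_h\rho(h)\,\mathrm{KL}\big(\theta_*(h)\,\|\,\theta(h)\big),$$

where the second sum runs over the rivals' on-path information sets. The function $K$ is nonnegative and vanishes exactly on $\Theta_*$. It is continuous wherever it is finite.

A *belief* is a probability measure on $\Theta$. A profile $\pi_*$ with outcome $\rho$ is a *self-confirming equilibrium* if each player's strategy is a best reply to some belief $\gamma_*$ carried by his set $\Theta_*$.

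## 3. BELIEFS, TOLERANCES, AND STABILITY

### 3.1. *Bayesian Models*

The game is played at dates $t=0,1,\dots$, and everyone observes the terminal node. A history $\zeta=(z_1,\dots,z_t)$ has likelihood $L_\zeta(\theta)=\prod_s\theta^{z_s}$. A prior $\gamma$ with full support on $\Theta$ yields the posterior $\gamma_\zeta$, proportional to $L_\zeta\gamma$, after every history. Along the realized history we write $L_t$, $\gamma_t$, and $\pi_t$ for the likelihood, the posterior, and the profile played.

A *tolerance* is a nonincreasing sequence $\varepsilon=(\varepsilon_t)$ with limit zero. It is *slow* if $\varepsilon_t>0$ for all $t$ and $t^{-1}\log\varepsilon_t\to0$. Otherwise it is *fast*, and then there is $c>0$ with $\varepsilon_t\le e^{-ct}$ infinitely often. For example, $\exp(-t^{0.99})$ is slow, while the zero sequence is fast.

DEFINITION. An *$\varepsilon$-Bayesian model* gives each player a full-support prior and a behavior rule. After every history of length $t$, the rule must prescribe a strategy whose current expected payoff, under the posterior, is within $\varepsilon_t$ of the maximum. The model is *exact* if $\varepsilon=0$.

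These models are conforming in the sense of Fudenberg and Kreps (1995), with no conscious experimentation.

### 3.2. *Stability*

DEFINITION. A profile $\pi_*$ is *$\varepsilon$-stable* if $\pi_t\to\pi_*$ with positive probability in some $\varepsilon$-Bayesian model. It is *$\varepsilon$-sustainable* if, for every $\eta>0$, some $\varepsilon$-Bayesian model gives probability at least $1-\eta$ to the event that $\pi_t=\pi_*$ for all $t$. The same terms apply to outcomes, with $\rho(\pi_t)$ in place of $\pi_t$.

The following is a standard consistency statement, in the manner of Berk (1966).

LEMMA 3.1. *In an $\varepsilon$-Bayesian model, the following hold almost surely on the event $\rho(\pi_t)\to\rho$.*

(a) *If $N$ is a closed ball in $\Theta^\circ$ on which $K\le\delta$, then $\liminf t^{-1}\log\gamma_t(N)\ge-\delta$.*

(b) *The posterior probability of each closed set disjoint from $\Theta_*$ tends to zero.*

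*Consequently, every $\varepsilon$-stable profile is a self-confirming equilibrium, and every $\varepsilon$-stable outcome is the outcome of one.*

*Proof.* By the martingale strong law, the frequencies of terminal nodes converge to $\rho$. Let $n_t(h)$ count the visits to a rival's information set $h$, and let $f_t(h)$ be the empirical distribution of actions there. Then

$$\log\frac{L_t(\theta)}{\max_\Theta L_t}=-\sum_h n_t(h)\,\mathrm{KL}\big(f_t(h)\,\|\,\theta(h)\big).$$

After division by $t$, this converges to $-K$ uniformly on $N$, which proves (a). On a closed set disjoint from $\Theta_*$, Pinsker's inequality makes it eventually less than $-ct$ for some $c>0$. Comparison with a ball on which $K\le c/2$ proves (b).

For the last assertion, pass to a subsequence along which the profiles and all posteriors converge. The limit strategies are best replies to the limit beliefs, and these beliefs are carried by the sets $\Theta_*$. ■

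## 4. CONCEALED INDIFFERENCE

### 4.1. *Payoff Differences*

Call a game *single-move* if no player moves twice along any path. A player may still have many information sets, as in a signaling game. For an action $a$ of player $i$ in such a game, put

$$U_a(\theta)=\sum_{z\text{ following }a}\phi(z)\,\theta^z\,u^i(z).$$

His payoff is $\sum_a\pi^i(a)U_a(\theta)$ plus a term that he does not control. Thus he can optimize separately at each information set.

Given $\rho$, choose a used *reference action* $a_h$ at each of his on-path information sets $h$. For every other used action $a$ at $h$, let $D_a=U_a-U_{a_h}$. These differences form a polynomial map $D:\Theta\to\mathbb R^k$, where $k=0$ if he does not randomize on path.

If $\theta\in\Theta_*$ and $z$ follows a used action of player $i$, then $\theta^z>0$ only if $z\in\bar Z$. Hence $D$ is constant on $\Theta_*$. At a self-confirming equilibrium this constant is zero.

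### 4.2. *What the Path Reveals*

On-path observations bear on $\theta$ only through the numbers $\theta^z$ with $z\in\bar Z$. Let $[\theta]$ be the set of profiles that give these numbers the same values as $\theta$ does. Let $\mathcal R$ be the real algebra generated by $1$ and these functions, and let $\mathbb F$ be its field of fractions.

A rational function of $\theta$ is *identified* if it is algebraic over $\mathbb F$. Generically, the on-path probabilities determine such a function up to finitely many values. The identified functions form a field $\overline{\mathbb F}$.

DEFINITION. The outcome $\rho$ is *concealed* for player $i$ if the constant $1$ and the $k$ components of $D$ are linearly independent over $\overline{\mathbb F}$. It is *plain* for player $i$ if $\overline{\mathbb F}=\mathbb F$.

Concealment says that no nontrivial combination of payoff differences, with identified coefficients, is itself identified. It holds automatically when $k=0$. Plainness depends only on the tree and on $\bar Z$.

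EXAMPLE 4.1. In a bimatrix game, let player 1 mix between two rows and player 2 between columns $H$ and $T$. Suppose that there is one more column, $C$. Then $\theta(C)=1-\theta(H)-\theta(T)$ is identified, and so is $D$. Now suppose that there are two more columns, $C$ and $C'$. On-path data reveal only their total probability. If the two columns give different payoff differences between the rows, the outcome is concealed for player 1.

PROPOSITION 4.1. *Every outcome is plain for every player in*

(i) *single-move games with two players,*

(ii) *single-move games with three players, numbered so that lower-numbered players never move after higher-numbered ones, and*

(iii) *simultaneous-move games, that is, strategic-form games with any number of players.*

The proof is in Appendix C.

## 5. BASIC RESULTS

PROPOSITION 5.1. (a) *Let $\varepsilon$ be slow. In any game, let $\pi_*$ be a profile under which at least two players have on-path information sets. Then $\pi_*$ is $\varepsilon$-stable if and only if it is $\varepsilon$-sustainable, and this holds if and only if it is a self-confirming equilibrium.*

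(b) *Let $\varepsilon$ be fast. Then the unique self-confirming equilibrium of matching pennies is not $\varepsilon$-stable.*

PROPOSITION 5.2. *Fix a single-move game tree and Nature's distribution. For Lebesgue-almost every assignment of payoffs, the following hold.*

(a) *Every self-confirming equilibrium outcome that is concealed for all players is $0$-sustainable.*

(b) *If $\varepsilon$ is fast, every $\varepsilon$-stable outcome is a self-confirming equilibrium outcome, and it is concealed for each player for whom it is plain.*

COROLLARY 5.3. *Fix a game tree in one of the classes of Proposition 4.1. For almost all payoffs and every fast $\varepsilon$, the following properties of an outcome are equivalent:*

- *it is $\varepsilon$-stable;*
- *it is $0$-sustainable;*
- *it is a self-confirming equilibrium outcome that is concealed for all players.*

*In a simultaneous-move game, let player $j$ have $s_j$ used and $r_j$ unused actions. These properties then hold exactly at the Nash equilibria such that, for every $i$,*

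$$s_i=1\qquad\text{or}\qquad s_i<\prod_{j\ne i}(1+r_j).\tag{5.1}$$

*With two players, a non-pure equilibrium qualifies if and only if each player uses at most half of his actions.*

The equivalence in the corollary follows from Propositions 4.1 and 5.2. The count (5.1) is derived in Appendix C.

To illustrate, take a generic game near matching pennies and give each player one additional, strictly dominated action. The equilibrium is not a limit of any exact Bayesian model. Now give each player two such actions, with generic payoffs. For suitable priors, with probability at least $1-\eta$, both players are then exactly indifferent at every date and play the equilibrium mixture forever.

### 5.1. *Proof of Proposition 5.1(a)*

Sustainability implies stability, and Lemma 3.1 shows that stable profiles are self-confirming. So let $\pi_*$ be a self-confirming equilibrium with outcome $\rho$, and fix $\eta>0$.

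Consider a player with supporting belief $\gamma_*$. Some rival moves on path, so $\Theta_*$ is nowhere dense. Choose a dense sequence $\theta_1,\theta_2,\dots$ in $\Theta^\circ\setminus\Theta_*$. Let $\Delta$ bound the range of his payoffs.

Suppose that terminal nodes are drawn independently from $\rho$. Then $t^{-1}\log[L_t(\theta_n)/L_t(\theta_*)]\to-K(\theta_n)<0$ almost surely. Because $\varepsilon$ is slow,

$$Y_n=\sup_t\frac{\Delta\,L_t(\theta_n)}{\varepsilon_t\,L_t(\theta_*)}$$

is almost surely finite. Choose $w_n\in(0,2^{-n}]$ so that $\Pr(w_nY_n>2^{-n})\le\eta2^{-n}/I$. Give the player the prior proportional to $\gamma_*+\sum_nw_n\delta_{\theta_n}$, which has full support.

On these histories $L_t$ is constant on $\Theta_*$. Therefore, with probability at least $1-\eta/I$, the posterior is at every date a mixture in which $\gamma_*$ has weight at least $1-\varepsilon_t/\Delta$. His equilibrium strategy is then $\varepsilon_t$-optimal.

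Let each player use his equilibrium strategy whenever it is $\varepsilon_t$-optimal, and a best reply otherwise. Play coincides with the independent draws until some player's bound first fails. With probability at least $1-\eta$ this never happens. ■

### 5.2. *Instability under Fast Tolerances*

LEMMA 5.1. *In a single-move game, suppose that for some player $\sum_ac_aD_a=f$, where all $c_a$ and $f$ belong to $\mathcal R$ and $f\ne0$. Then $\rho$ is not $\varepsilon$-stable for any fast $\varepsilon$.*

*Proof.* Let $c_0=\frac12\min_{z\in\bar Z}\rho(z)$. Call a history *good* if the profile played after it gives probability at least $c_0$ to every $z\in\bar Z$. After a good history $\zeta$ of length $t$, every used action has probability at least $c_0$. Hence

$$\Big|\int D_a\,d\gamma_\zeta\Big|\le\varepsilon_t/c_0\quad\text{for all }a.\tag{5.2}$$

Suppose that the event $E=\{\rho(\pi_t)\to\rho\}$ has positive probability. On $E$, the realized histories are eventually good. By Lévy's zero–one law, the conditional probability at date $t$ of a current or future history that is not good tends to zero almost surely on $E$.

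Fix an integer $N$. Suppose that the current history has an extension, by at most $N$ elements of $\bar Z$, that is not good. The shortest such extension is reached with conditional probability at least $c_0^N$. So, almost surely on $E$, all such extensions are good at all large dates.

Let $\xi$ be a string of at most $N$ elements of $\bar Z$. Bayes' rule gives

$$\int L_\xi D_a\,d\gamma_\zeta=\int L_\xi\,d\gamma_\zeta\cdot\int D_a\,d\gamma_{\zeta\xi}.$$

By (5.2) and the monotonicity of $\varepsilon$, this is at most $\varepsilon_t/c_0$ in absolute value at all large dates. For $N$ large enough, each $fc_a$ is a linear combination of these functions $L_\xi$. Since $f^2=\sum_a(fc_a)D_a$, we conclude that $\int f^2d\gamma_t\le C\varepsilon_t$ eventually.

Choose $c>0$ with $\varepsilon_t\le e^{-ct}$ infinitely often. As $f$ is a nonzero polynomial, there is a closed ball in $\Theta^\circ$ on which $K\le c/2$ and $f$ does not vanish. Lemma 3.1(a) gives $\int f^2d\gamma_t\ge e^{-2ct/3}$ eventually, a contradiction. ■

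In matching pennies, $D$ is itself a nonzero element of $\mathcal R$. This proves Proposition 5.1(b).

### 5.3. *Generic Payoffs and the Proof of Proposition 5.2(b)*

A number $\alpha$ is *Diophantine* if there are $c>0$ and $\beta\ge1$ such that $|q\alpha-p|\ge cq^{-\beta}$ for all integers $p$ and all integers $q\ge1$. Almost every real number is Diophantine.

LEMMA 5.2. *Fix a single-move tree and Nature's distribution. For almost all payoffs, the following hold at every self-confirming equilibrium outcome $\rho$ and for every player.*

(G1) *The derivative of $D$ at $\theta_*$ has rank $k$ along the directions that move probability among the rivals' used actions.*

(G2) *If $g$ and $h$ are on path and $b\ne b'$ are used at $h$, then at least one of $\rho(b)/\rho(g)$ and $\rho(b')/\rho(g)$ is Diophantine.*

(G3) *Some belief $\gamma_*$ on $\Theta_*$ makes each of his unused actions strictly worse than the used actions at the same information set.*

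(G4) *If $\rho$ is concealed and $k\ge1$, there is a polynomial $J$ with two properties. First, $\{\theta\in\Theta^\circ:D=0,\ J=0\}$ has dimension less than $\dim\Theta-k$. Second, if $\theta\in\Theta^\circ$ and $J(\theta)\ne0$, then the map $\theta\mapsto(\theta^z)_{z\in\bar Z}$ has constant rank near $\theta$, and no neighborhood of $\theta$ in $[\theta]$ is mapped by $D$ into an affine hyperplane.*

(G5) *If $\rho$ is plain and not concealed, the hypothesis of Lemma 5.1 holds.*

The proof is in Appendix B. Proposition 5.2(b) follows from Lemma 3.1, property (G5), and Lemma 5.1.

### 5.4. *Proof of Proposition 5.2(a)*

Fix payoffs as in Lemma 5.2 and a self-confirming equilibrium outcome $\rho$ that is concealed for all players. We seek a full-support prior under which $D$ has posterior mean exactly zero after every typical history.

Two lemmas are needed. The first finds observations, nearly as likely as the true ones, that are compatible with payoff differences in every direction.

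LEMMA 5.3. *Let $k\ge1$ and $\delta>0$. There are a nonempty open set $O\subset\Theta^\circ$ on which $K<\delta$, and a number $c>0$, such that for every $\theta\in O$ the convex hull of $D([\theta])$ contains the ball of radius $c$ about zero.*

*Proof.* Take $\theta_*$ completely mixed off path. Give the rivals' unused actions small positive probabilities. By (G1) and the implicit function theorem, we can restore $D=0$ by adjusting the probabilities of used actions. This gives a point of $\Theta^\circ$ at which $D=0$, $K<\delta$, and $D$ is a submersion.

Near that point, the zero set of $D$ is a manifold of dimension $\dim\Theta-k$. By (G4), it contains a point $\theta_1$ with the same properties and with $J(\theta_1)\ne0$.

Use the constant rank theorem to choose coordinates $(\xi,\chi)$ near $\theta_1$ in which the sets $[\theta]$ are locally the slices with $\xi$ constant. Let $\bar D(\xi,\chi)$ be the average of $D(\xi,\cdot)$ over the ball of radius $s$ about $\chi$. As $s\to0$, $\bar D$ converges to $D$ in $C^1$ near $\theta_1$. For small $s$, it therefore has a zero $(\xi_2,\chi_2)$ close to $\theta_1$.

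The values of $D(\xi_2,\cdot)$ on the corresponding ball average to zero, and by (G4) they lie in no hyperplane. So zero is interior to their convex hull, and hence to the convex hull of finitely many of them. By continuity this persists, with a uniform radius, for $\xi$ near $\xi_2$. Let $O$ be a small neighborhood of $(\xi_2,\chi_2)$. ■

For the second lemma, fix a constant $C_0$. Let $\mathcal T$ be the set of finite histories with entries in $\bar Z$ in which each $z$ occurs within $C_0t^{2/3}$ of $t\rho(z)$ times, where $t$ is the length of the history. Let $\mathcal P$ be the linear span of $\{L_\zeta:\zeta\in\mathcal T\}$.

LEMMA 5.4. *Let $g$ and $h$, possibly equal, be on-path information sets of rivals. Suppose that $g$ has an unused action, that $b\ne b'$ are used at $h$, and that $\rho(b)/\rho(g)$ is Diophantine. Let $\theta_0\in\Theta^\circ$, and let $O\subset\Theta^\circ$ be an open set containing a point $\theta_1$ with $K(\theta_1)<K(\theta_0)$. Then there is a constant $C$ such that*

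$$|P(\theta_0)|\le C\sup_O|P|\quad\text{for all }P\in\mathcal P.$$

The constant does not depend on the degree of $P$. The inequality resembles the bounded Remez inequality for Müntz spaces of Borwein and Erdélyi (1997). Appendix A proves it directly.

*Constructing a balanced measure.* Fix $\eta>0$. By the law of the iterated logarithm, we can choose $C_0$ so that independent draws from $\rho$ stay in $\mathcal T$ forever with probability at least $1-\eta/2$. We claim that each player has a full-support probability measure $\mu$ with

$$\int L_\zeta D\,d\mu=0\quad\text{for all }\zeta\in\mathcal T.\tag{5.3}$$

There is nothing to prove if $k=0$, so let $k\ge1$. Some rival has an unused action at an on-path information set $g$. Otherwise every terminal node that follows a used action of the player would be in $\bar Z$, and the components of $D$ would belong to $\mathcal R$. By (G1), some rival has two used actions at an information set $h$. By (G2), we can label them so that Lemma 5.4 applies.

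Fix $\theta_0\in\Theta^\circ$. The unused action at $g$ ensures that $K(\theta_0)>0$. Take $O$ and $c$ from Lemma 5.3 with $\delta=K(\theta_0)$.

Consider the space $\mathcal Q$ of functions $Q=\sum_aP_aD_a$ with $P_a\in\mathcal P$. The vector $P=(P_a)$ is constant on each set $[\theta]$. Hence

$$\max_\Theta Q\ge c\,\|P(\theta)\|\quad\text{for every }\theta\in O.$$

Applying Lemma 5.4 to each $P_a$ gives $|Q(\theta_0)|\le C'\max_\Theta Q^+$ on $\mathcal Q$, where $Q^+$ is the positive part of $Q$.

By the Hahn–Banach theorem, $Q\mapsto-Q(\theta_0)$ extends to a linear functional on $C(\Theta)$ that is dominated by $C'\max Q^+$. The extension is nonpositive on nonpositive functions, so it is given by a finite positive measure $\nu$. The measure $\delta_{\theta_0}+\nu$ annihilates $\mathcal Q$.

Normalize these measures and mix them, with positive weights, over a dense sequence of points $\theta_0$. The result has full support and satisfies (5.3).

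*Constructing the model.* Take $\gamma_*$ from (G3), and give the player the prior proportional to $\gamma_*+w\mu$, where $w>0$. Since $D=0$ on $\Theta_*$, equation (5.3) shows that $D$ has posterior mean zero after every history in $\mathcal T$. At each on-path information set, his used actions are then exactly tied.

Under independent draws from $\rho$, the posterior odds of the second component against $\gamma_*$ are

$$o_t=w\int\frac{L_t(\theta)}{L_t(\theta_*)}\,d\mu(\theta).$$

These odds form a nonnegative supermartingale. Indeed, $\sum_{z\in\bar Z}\rho(z)\theta^z/\theta_*^z$ is the probability of $\bar Z$ when he plays according to $\rho$ against $\theta$, and so is at most one.

By (G3), there is $\bar o>0$ such that his unused actions are strictly inferior whenever $o_t<\bar o$. Ville's maximal inequality bounds the probability that $o_t$ ever reaches $\bar o$ by $w/\bar o$. Choose $w$ to make this at most $\eta/(2I)$.

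At an on-path information set, let the player randomize according to $\rho$ whenever all used actions are optimal. In every other case, let him take any optimal action. This defines an exact Bayesian model. Its outcome is $\rho$ as long as the history is in $\mathcal T$ and all players' odds are below their thresholds. With probability at least $1-\eta$, that is so at every date. ■

## 6. CONCLUDING REMARKS

### 6.1. *A Lone Mover*

Proposition 5.1(a) needs its proviso that two players move. Let player 1 choose Out, which pays him 0, or In. After In, player 2 chooses Left or Right, which pay player 1 the amounts 0 and 1. The profile (Out, Right) is self-confirming, since player 1 may expect Left.

Suppose that Bayesian play converged to this profile. If In were played finitely often, the posterior mean probability of Right would eventually be a positive constant. If In were played infinitely often, it would tend to one. Either way, the loss from Out would stay bounded away from zero. So the profile is not $\varepsilon$-stable for any tolerance.

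### 6.2. *Strategies That Are Never Played*

Fudenberg and Kreps (1995, Section 9.1) observe that learning can distinguish extensive forms with the same strategic form. Corollary 5.3 shows that exact Bayesian learning also responds to strictly dominated actions. Adding them leaves the Nash equilibria unchanged, but it can make a mixed equilibrium sustainable.

### 6.3. *What Remains Open*

Like the theorem that they sharpen, our stability results assert the existence of a suitable model. The priors depend on the game and on the target, they have atoms, and the players are myopic. We have not characterized exact stability for nongeneric payoffs or for games in which a player moves twice along a path. For single-move outcomes that are not plain, we have proved that concealment is sufficient but not that it is necessary.

## APPENDIX A: Proof of Lemma 5.4

Constants $c$ and $C$ may change from line to line, but they do not depend on $P$, $r$, or $R$. We use two classical facts (see Ransford, 1995).

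*The Bernstein–Walsh inequality.* If a polynomial of degree at most $R$ is bounded by $1$ on a real interval, it is bounded by $e^{CR}$ on any given bounded complex set. It is bounded by $\exp(CR\sqrt\delta)$ within distance $\delta\le1$ of the interval. The first bound extends to several variables, one coordinate at a time.

*The two-constants theorem.* Let a holomorphic function be bounded by $M_2$ on a domain and by $M_1$ on a part of its boundary. At a point where that part has harmonic measure $\omega$, the function is bounded by $M_1^\omega M_2^{1-\omega}$.

**Step 1: Coordinates.** Each $P\in\mathcal P$ depends only on the vector $p=(p_a)$ of probabilities of the rivals' used actions. This vector lies in the affine space $V$ defined by requiring the coordinates to sum to one at each information set with no unused action. The projection from $\Theta^\circ$ to $V$ is open. We identify $O$ with its image and write $p^0,p^1$ for the images of $\theta_0,\theta_1$.

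Put $\alpha_a=\rho(a)/\rho(g)$, $\alpha=\alpha_b$, and $\Lambda(p)=\prod_ap_a^{\alpha_a}$. Since $K$ equals a constant minus $\rho(g)\log\Lambda$, we have

$$\Lambda(p^0)<v_0:=\Lambda(p^1).$$

Write $P=\sum_rP_r$, where $P_r$ collects the histories that visit $g$ exactly $r$ times. Let $w_r=(1+r)^{2/3}$. In such a history, action $a$ occurs within $Cw_r$ of $\alpha_ar$ times. Factoring out a common monomial gives

$$G_r(p):=\frac{P_r(p)}{\Lambda(p)^r}=Q_r(p)\prod_ap_a^{\,m_a(r)-\alpha_ar}.\tag{A.1}$$

Here the $m_a(r)$ are integers with $|m_a(r)-\alpha_ar|\le Cw_r$, and $Q_r$ is a polynomial of degree at most $Cw_r$.

Let $S_y$ multiply the used probabilities at $g$ by $y$. This preserves $V$ because $g$ has an unused action. Since $P_r(S_yp)=y^rP_r(p)$,

$$\Phi(v,p):=\sum_rv^rG_r(p)=P\big(S_{v/\Lambda(p)}\,p\big).$$

Choose a small closed box $B\subset V$ of positive vectors, with $p^1$ in its interior. Take one edge in the direction that raises $p_b$ and lowers $p_{b'}$ equally, and take the other edges to leave $p_b$ fixed. Thus $p_b$ ranges over a fixed interval $[x_1,x_2]$. We can arrange that

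$$x_2<x_3<\min_B(p_b+p_{b'})\quad\text{for some }x_3<1.$$

If $B$ is small enough and $v_-<v_0<v_+$ are close enough together, then $|\Phi|\le\sup_O|P|$ on $[v_-,v_+]\times B$.

Put $N_r=\max_B|G_r|$. By (A.1) and Bernstein–Walsh, $|Q_r|\le e^{Cw_r}N_r$ on any given bounded subset of the complexification of $V$. In particular,

$$|P_r(p^0)|\le\Lambda(p^0)^re^{Cw_r}N_r.\tag{A.2}$$

**Step 2: Sums of bounded length.** We claim that there is $\kappa\in(0,1)$ with the following property. If $R\ge1$, $P_r=0$ for $r>R$, and $v'\in[v_0,v_+]$, then

$$M:=\max_r(v')^rN_r\le\exp(CR^{1-\kappa})\sup_{[v_-,v']\times B}|\Phi|.\tag{A.3}$$

We may assume that $M>0$ and that the supremum is $1$. By Cauchy's inequality, there are $\hat p\in B$ and a complex $\hat v$ with $|\hat v|=v'$ such that $|\Phi(\hat v,\hat p)|\ge M$.

Move from $\hat p$ along the distinguished edge, setting $p_b=e^\lambda$ and $p_{b'}=\hat p_b+\hat p_{b'}-e^\lambda$. By (A.1), $G_r$ extends holomorphically in $\lambda$ to the half-plane $H=\{\operatorname{Re}\lambda<\log x_3\}$. For integers $j$, the extension satisfies

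$$G_r(\lambda+2\pi\mathrm ij)=e^{-2\pi\mathrm i\alpha rj}\,G_r(\lambda).\tag{A.4}$$

Choose $W\le Cw_R$ with $W\ge|m_b(r)-\alpha r|$ for all $r\le R$. Then $|e^{W\lambda}G_r(\lambda)|\le e^{Cw_R}N_r$ on $H$.

Next, for $\delta\in(0,1]$, the multiples $j\alpha$ with $0\le j\le C\delta^{-\beta}$ are $2\delta$-dense modulo one. To see this, apply Dirichlet's theorem with $n=\lceil\delta^{-\beta}/c\rceil$, where $c$ is the Diophantine constant. It gives coprime integers $q',q$ with $1\le q\le n$ and $|q\alpha-q'|\le1/n$. The Diophantine condition forces $q\ge1/\delta$. For $0\le j<q$, the point $j\alpha$ is within $1/q$ of $jq'/q$, and the latter points are equally spaced modulo one.

We can therefore choose $j\le C\delta^{-\beta}$ so that $v=\hat ve^{2\pi\mathrm i\alpha j}$ is within $C\delta$ of $v'$. Define

$$f(\lambda)=e^{W\lambda}\sum_rv^rG_r(\lambda).$$

This function obeys three bounds.

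- On $H$, we have $|f|\le e^{Cw_R}M$.
- On the segment $\Sigma=[\log x_1,\log x_2]$, we have $|f|\le\exp(CR\sqrt\delta)$, by Bernstein–Walsh in the variable $v$.
- At $\lambda_1=\log\hat p_b+2\pi\mathrm ij$, we have $|f(\lambda_1)|\ge e^{-Cw_R}M$, by (A.4).

Let $\omega$ be the harmonic measure of $\Sigma$ in $H\setminus\Sigma$, extended by $1$ on $\Sigma$. It is bounded away from zero on a small disk about the midpoint of $\Sigma$. By the maximum principle, outside that disk it dominates a constant multiple of the Green function of $H$ with pole at the midpoint. The explicit formula for this Green function gives $\omega(\lambda_1)\ge c(1+j)^{-2}$.

The two-constants theorem now yields

$$\log M\le CR\sqrt\delta+\frac{Cw_R}{\omega(\lambda_1)}\le CR\sqrt\delta+CR^{2/3}\delta^{-2\beta}.$$

Taking $\delta=R^{-1/(12\beta)}$ proves (A.3) with $\kappa=1/(24\beta)$.

**Step 3: Removing the bound on length.** For $n\ge1$, let

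$$\delta_n=2^{-\kappa n/2},\qquad v_n=v_+\exp\Big(-\sum_{m>n}\delta_m\Big).$$

Choose $n_0\ge1$ with $v_{n_0}\ge v_0$. For $n\ge n_0$, put

$$A_n=\sup_{[v_-,v_n]\times B}\Big|\sum_{r\le2^n}v^rG_r\Big|.$$

Each truncated sum comes from an element of $\mathcal P$, so (A.3) applies to it. For $n>n_0$, $v\le v_{n-1}$, and $2^{n-1}<r\le2^n$, we obtain

$$v^rN_r\le\exp\big(C2^{(1-\kappa)n}-\delta_n2^{n-1}\big)A_n.$$

Consequently $A_{n-1}\le(1+e_n)A_n$, where

$$e_n=2^n\exp\big(C2^{(1-\kappa)n}-2^{(1-\kappa/2)n-1}\big)$$

is summable.

For large $n$ the truncation leaves $P$ unchanged, so $A_n\le\sup_O|P|$. It follows that $A_n\le C\sup_O|P|$ for every $n\ge n_0$. Given $r$, apply (A.3) with the least $n\ge n_0$ such that $2^n\ge r$. This gives

$$v_0^rN_r\le C\exp(Cr^{1-\kappa})\sup_O|P|.$$

Insert this in (A.2) and sum over $r$. The series converges because $\Lambda(p^0)<v_0$. ■

## APPENDIX B: Proof of Lemma 5.2

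There are finitely many supports, so fix one. The outcomes with this support are parametrized by the positive probabilities $x$ of the used actions. These range over an open convex set $X$ whose dimension is the sum of the players' numbers $k$. A self-confirming equilibrium outcome solves the equations $D=0$ of all players.

For each nonreference used action $a$ of each player $i$, choose a node $z_a\in\bar Z$ following $a$, and put $\tau_a=u^i(z_a)$. Let $u'$ denote all other payoffs. Because nobody moves twice, $\tau_a$ enters only $D_a$, and

$$D_a=\phi(z_a)\,\theta^{z_a}\,\big(\tau_a-T_a(\theta,u')\big),\tag{B.1}$$

where $T_a$ is rational and is smooth wherever $\theta^{z_a}>0$. Thus $x$ solves all the equations if and only if

$$u=\Psi(x,u'):=(T(x,u'),u').$$

The map $\Psi$ is smooth, and its domain and range have the same dimension.

*Property (G1).* We argue as in Harsanyi (1973). By Sard's theorem, almost every $u$ is a regular value of $\Psi$. At each solution, the Jacobian of all the equations with respect to $x$ is then invertible. A player's equations do not involve his own probabilities, so they have full rank in his rivals' probabilities. The solutions are also isolated, and hence countable.

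*Property (G2).* The numbers $\rho(b)/\rho(g)$ and $\rho(b')/\rho(g)$ are rational functions of $x$. Their quotient is not constant, so one of them is not constant. That one is Diophantine outside a null subset of $X$. The map $\Psi$ sends null sets to null sets.

*Property (G3).* For a player with an unused action, define

$$m(x,u)=\max_{\gamma\text{ on }\Theta_*}\ \min_{a\text{ unused}}\ \frac1{\rho(h)}\int(U_{a_h}-U_a)\,d\gamma,$$

where $h$ is the information set of $a$. This function is continuous, and a self-confirming equilibrium requires $m\ge0$.

Subtract $\sigma$ from his payoff at every terminal node that follows one of his unused actions. This leaves all the equations $D=0$ unchanged. On $\Theta_*$ it lowers $U_a$ by $\sigma\rho(h)$ for each unused $a$, so it raises $m$ by $\sigma$.

When there are countably many solutions $x$, only countably many values of $\sigma$ make $m=0$ at one of them. The set of payoffs with a solution at which $m=0$ is a countable union of compact sets. By Fubini's theorem it is null. So $m>0$ at every self-confirming equilibrium outcome, for almost all payoffs.

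*Property (G4).* Consider the derivations of the field $\mathbb R(\theta)$ that annihilate $\mathbb F$, and choose a basis consisting of polynomial vector fields. Their flows preserve the sets $[\theta]$. In characteristic zero, the functions annihilated by all these derivations are exactly the elements of $\overline{\mathbb F}$ (Lang, 2002, Chapter VIII).

Let $\mathcal W\subset\mathbb R(\theta)^k$ be the span, over $\mathbb R(\theta)$, of all iterated derivatives $\partial_1\cdots\partial_mD$ with $m\ge1$ along the basis fields. We claim that concealment implies $\mathcal W=\mathbb R(\theta)^k$.

If not, the annihilator of $\mathcal W$ is nonzero. Like $\mathcal W$, it is closed under the derivations. Choose in it a nonzero vector $c$ with as few nonzero entries as possible, one of them equal to $1$. Each $\partial c$ has fewer nonzero entries, so it vanishes. Thus the entries of $c$ are identified. Also $\partial(c\cdot D)=c\cdot\partial D=0$, so $c\cdot D$ is identified. This contradicts concealment.

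Therefore, if concealment holds for any payoffs, some $k\times k$ determinant of iterated derivatives is a nonzero polynomial in $(\theta,u)$. It does not involve the $\tau_a$, because the derivations annihilate $\theta^{z_a}$. Multiply it by a nonzero minor, of the largest possible size, of the Jacobian of $(\theta^z)_{z\in\bar Z}$. Call the product $J$.

Where $J\ne0$, that Jacobian has locally constant rank. Moreover, suppose that $c\in\mathbb R^k$ and that $c\cdot D$ is constant near such a point in its set $[\theta]$. Then all iterated derivatives of $c\cdot D$ vanish at that point, so $c=0$. This is the second property in (G4).

For the first property, note that by (B.1) the player's equations $D=0$ determine his $k$ payoffs $\tau_a$ from $\theta$ and the other payoffs. So the semialgebraic set

$$\{(\theta,u):\theta\in\Theta^\circ,\ D=0,\ J=0\}$$

has dimension at most $\dim\Theta+\dim u-k-1$. When a semialgebraic set of dimension $e$ is projected to $\mathbb R^n$, almost every fiber has dimension at most $e-n$ (Bochnak, Coste, and Roy, 1998, Section 9.3). Projecting to $u$ gives the result.

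*Property (G5).* The components of $D$ lie in a finite-dimensional vector space over $\mathbb F$ and depend linearly on $u$. Treat the payoffs as indeterminates. The ranks of the families $(D_a)$ and $(1,(D_a))$ over $\mathbb F(u)$ equal their ranks over $\mathbb F$ at almost every real $u$. This is because a nonzero minor vanishes only on a null set of payoffs.

If $(1,(D_a))$ is independent over $\mathbb F(u)$, a plain outcome is concealed for almost all payoffs. Otherwise there is a nontrivial relation. Either it involves $1$, or it has the form $\sum_{a'}c_{a'}D_{a'}=0$ with some $c_a\ne0$. In the second case, differentiation with respect to $\tau_a$ gives

$$\sum_{a'}\frac{\partial c_{a'}}{\partial\tau_a}D_{a'}=-c_a\,\phi(z_a)\,\theta^{z_a},$$

and the right side is a nonzero element of $\mathbb F(u)$.

In both cases $1$ lies in the span of the $D_a$, so the two ranks are equal. For almost every real $u$, then, $1$ lies in the $\mathbb F$-span of the $D_a$. Clearing denominators gives the relation required by Lemma 5.1. ■

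## APPENDIX C: Proofs of Proposition 4.1 and Corollary 5.3

A purely transcendental extension contains no new algebraic elements. To prove plainness, it therefore suffices to show that $\mathbb R(\theta)$ is purely transcendental over $\mathbb F$.

*Two or three players.* Let $\mathbb F_1$ be the field generated by the probabilities of the rivals' used actions. These are affine functions on $\Theta$, so $\mathbb R(\theta)$ is purely transcendental over $\mathbb F_1$. With one rival, $\mathbb F_1=\mathbb F$ and we are done.

Now let there be two rivals, $j$ and $l$, where $j$ never moves after $l$. Each on-path $\theta^z$ is $1$, $\theta(a)$, $\theta(b)$, or $\theta(a)\theta(b)$, with $a$ used by $j$ and $b$ used by $l$. Say that $a$ *leads to* an information set $g$ of $l$ if some on-path play contains both. Consider the following affine equations in unknowns $x_a$, indexed by the used actions of $j$:

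1. $x_a=x_{a'}\,\theta(a)/\theta(a')$ if $a$ and $a'$ lead to a common information set;
2. $x_a=\theta(a)$ if $\theta(a)\in\mathbb F$;
3. $\sum_ax_a=1$ at each on-path information set of $j$ that has no unused action.

The coefficients belong to $\mathbb F$, and $x_a=\theta(a)$ is a solution. Let $d$ be the dimension of the solution space. All the $\theta(a)$ are affine functions over $\mathbb F$ of $d$ of them, and these $d$ generate $\mathbb F_1$ over $\mathbb F$.

At a generic $\theta$, every nearby real solution $x$ extends to a profile in $[\theta]$. To construct it, multiply the used probabilities at $g$ by $\theta(a)/x_a$, for any $a$ leading to $g$, and leave them unchanged if there is no such $a$. The factor is well defined by the first set of equations. If $g$ has no unused action, or is also reached on path without a move by $j$, then $\theta(a)\in\mathbb F$ and the factor is one. So the construction is feasible and preserves every on-path $\theta^z$.

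Generic level sets thus have dimension at least $d$ in the used coordinates. The transcendence degree of $\mathbb F_1$ over $\mathbb F$ is therefore at least $d$, and the $d$ generators are algebraically independent.

*Simultaneous moves.* Let $y_j$ be the total probability of rival $j$'s used actions, and let $x_j$ be the conditional distribution on them. Put $Y=\prod_{j\ne i}y_j$. Then $\mathbb F$ is generated by the $x_j$ and $Y$.

If no rival has an unused action, $\mathbb F=\mathbb R(\theta)$. Otherwise, adjoin all but one of the nonconstant $y_j$, together with free coordinates for the conditional distributions on unused actions. These are algebraically independent over $\mathbb F$ and generate $\mathbb R(\theta)$. This completes the proof of Proposition 4.1. ■

*The count in Corollary 5.3.* In a simultaneous-move game, outcomes determine profiles, and self-confirming equilibria are Nash equilibria.

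Let $\mathcal E$ be the $\mathbb F$-span of all the functions $\theta^z$. Each $\theta^z$ is a nonzero $\mathbb F$-multiple of a product that takes, from each rival $j$, either $y_j$ or the probability of one unused action. There are $N=\prod_{j\ne i}(1+r_j)$ such products. They form a real basis of the polynomials that are affine in each rival's unused probabilities.

If $N=1$, then $\dim\mathcal E=1$. If $N>1$, an $\mathbb F$-linear relation among the products is a polynomial of this kind that vanishes on the irreducible hypersurface $\prod_jy_j=Y$, with $Y$ regarded as a parameter. The defining polynomial already has degree one in each nonempty block of unused probabilities. So the relation is a scalar multiple of it, and $\dim\mathcal E=N-1$.

The $s_i-1$ components of $D$ are real combinations of the $\theta^z$, with coefficients that vary freely with the payoffs. A proper $\mathbb F$-subspace of $\mathcal E$ meets the real span of the $\theta^z$ in a proper subspace. So, starting from $1$ and adding these components one at a time, the dimension generically rises by one at each step until it reaches $\dim\mathcal E$. Concealment therefore holds exactly when $s_i\le\max\{1,N-1\}$, which is (5.1).

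With two players, (G1) gives $s_1=s_2$. For a non-pure equilibrium, (5.1) then reads $s_j\le r_j$ for both players. ■
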